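# Identification and estimation of multivariate stationary processes without moment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every strictly stationary process solves an AR(1) or Langevin equation, with any admissible parameter matrix and a suitable noise. We determine when the law of the noise identifies the matrix, assuming nothing about moments or dependence. In discrete time, the only obstruction is a linear combination of the components that is a trigonometric polynomial, and we find its possible frequencies exactly. In continuous time, a positive definite matrix is identified unless the process lies in a proper subspace. As a consequence, a minimum distance estimator is strongly consistent for all non-degenerate ergodic processes. Under a first moment, we also obtain its limiting distribution, with no rank condition.

## 1 Introduction

Autoregressions with dependent noise form a universal model for stationary data. In discrete time, this was shown by Voutilainen, Viitasaari and Ilmonen [13] in one dimension and by Voutilainen [12] in general. For every positive definite $H$, the stationary processes are characterized by

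$$X_t-\Phi X_{t-1}=Z_t,\qquad t\in\mathbb Z, \tag{1}$$

where $\Phi=e^{-H}$ and $Z$ ranges over a class of stationary noises. In continuous time, the same role is played [11, 15] by the Langevin equation

$$dX_t=-HX_t\,dt+dG_t,\qquad t\in\mathbb R, \tag{2}$$

where $G$ has stationary increments. Since any matrix fits any process, the parameter has a meaning only once something is known about the noise. The basic question is therefore whether knowledge of the noise determines it.

The characterizations need no moments, but the existing answers do. For square integrable univariate sequences, the cases in which autocovariances fail to determine $\Phi$ are described in [13, 14]. In higher dimensions, [12] and [15] recover the matrix from an algebraic Riccati equation, assuming second moments and positive definiteness of two of its coefficients. Univariate Gaussian noise is treated in [10]. For non-linear equations with fractional noise, identifiability is a hypothesis of [9], verified there for a class of examples. Uniqueness results for linear representations, such as [3], concern independent noise.

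In this paper we answer the question for all stationary processes. The difficulty is that there is no spectral measure, and no bound on the growth of the paths that would permit Fourier analysis. We show that two matrices with the same noise law generate a stationary random field solving a linear equation on $\mathbb Z^2$ or on $\mathbb R\times\mathbb Z$. Identification thus becomes a Liouville problem.

Without moments, such problems are delicate. Weiss [16] constructed non-constant stationary harmonic functions on $\mathbb R^2$. None exist on $\mathbb Z^2$, by Buhovsky, Logunov, Malinnikova and Sodin [2], or on $\mathbb Z^d$, by Bou-Rabee [1]. In discrete time we use the key device of [1], multiplication by a polynomial that vanishes where the field is large. An extension to symbols with no zero on the torus other than $(1,\dots,1)$ is stated in [1, Section 1.6]. We need any finite set of zeros, and give a full proof. In continuous time the field is large on whole intervals, and that device does not apply. There we develop a different argument, which counts oscillations on infinitely many scales at once.

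Subsection 2.1 contains the results in discrete time and Subsection 2.2 their continuous time counterparts. All proofs are in Section 3.

## 2 Main results

Processes take values in $\mathbb R^n$ unless stated otherwise, and stationary means strictly stationary. In continuous time, paths are continuous. The notations $H>0$ and $K\ge0$ include symmetry. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\rho(\cdot)$ for the spectral radius and $\mathbb T$ for the unit circle. The backward shift is $(SX)_t=X_{t-1}$.

### 2.1 Discrete time

**Definition 2.1.** Let $\Lambda\subset\mathbb T$ be finite and deterministic. A process $Y$ is *trigonometric* with frequencies in $\Lambda$ if almost surely $Y_t=\sum_{z\in\Lambda}c_zz^{-t}$ for all $t$, with random coefficients $c_z$. A stationary sequence $X$ is *non-degenerate* if $a^\top X$ is not trigonometric for any $a\in\mathbb R^n\setminus\{0\}$.

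The coefficients $c_z$ are eigenfunctions of the shift. Hence a weakly mixing $X$ is non-degenerate unless $X_0$ is concentrated on an affine hyperplane.

Our first theorem covers autoregressions of any order, with coefficients that need not be symmetric. Let $A$ and $B$ be real $n\times n$ matrix polynomials of degree at most $\nu$ such that

$$A(0)=B(0)=I,\qquad \det A(z)\ne0\ \text{ for }|z|\le1,\qquad \det B(z)\neq0\ \text{ for }|z|<1. \tag{3}$$

Set
$$\Lambda(A,B)=\{z\in\mathbb T:\ \det(uA(z)-B(z))=0\text{ for some }u\in\mathbb T\setminus\{1\}\}.$$

**Theorem 2.2.** *Assume (3).*

1. *The set $\Lambda(A,B)$ has at most $2\nu n^2$ elements.*
2. *If $X$ is stationary and $A(S)X\overset{\rm law}{=}B(S)X$, then $B(S)X-A(S)X$ is trigonometric with frequencies in $\Lambda(A,B)$.*
3. *For every $z\in\Lambda(A,B)$ there is a Gaussian $X$ as in part 2 for which this difference is non-zero and has frequencies $z,\bar z$.*

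Taking $A(z)=I-\Phi z$ and $B(z)=I-\Psi z$ settles the question for (1). We write $\mathcal N_\Psi x=x-\Psi Sx$.

**Corollary 2.3.** *Let $X$ be stationary, $\rho(\Phi)<1$ and $\rho(\Psi)\le1$. If $\mathcal N_\Phi X\overset{\rm law}{=}\mathcal N_\Psi X$, then $(\Phi-\Psi)X$ is trigonometric with at most $2n^2$ frequencies. In particular, $\Phi=\Psi$ if $X$ is non-degenerate.*

**Remark 2.4.** If $X$ is centred and square integrable, it suffices that the two noises have equal autocovariances. To see this, apply the corollary to the Gaussian process with the autocovariance of $X$, and note that being trigonometric is a second order property. For $n=1$ the frequencies are $e^{\pm i\omega}$ with $2\cos\omega=\Phi+\Psi$, which recovers the exceptional class of [14].

We turn to estimation. Let $X$ solve (1) with $\rho(\Phi)<1$, and let the law of $Z$ be known. This is more than is assumed known in [12], where one covariance matrix of the noise is used, but here covariances need not exist. As in [5], we work with characteristic functions.

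We observe $X$ on $[0,T]$, $T\in\mathbb N$, and extend the path by constants outside this interval. Let $\mu_T$ be the law of the extended path shifted by a uniform element of $\{1,\dots,T\}$. For a finitely supported sequence $\xi$ in $\mathbb R^n$, put $\langle\xi,x\rangle=\sum_t\xi_t^\top x_t$ and

$$\chi(\xi)=\mathbb E e^{i\langle\xi,Z\rangle},\qquad \chi_T(\Psi)(\xi)=\int e^{i\langle\xi,\mathcal N_\Psi x\rangle}\mu_T(dx).$$

Let $w=\sum_{m\ge1}2^{-m^2}w_m$, where $w_m$ is the standard Gaussian measure on the sequences supported in $[-m,m]$. We regard the complex space $L^2(w)$ as a real Hilbert space.

**Definition 2.5.** The estimator $\hat\Phi_T$ is a measurable minimizer of $\|\chi_T(\Psi)-\chi\|_{L^2(w)}$ over the compact set $\{\rho(\Psi)\le1,\ \|\Psi\|\le T\}$.

**Theorem 2.6.** *If $X$ is ergodic and non-degenerate, then $\hat\Phi_T\to\Phi$ almost surely.*

**Theorem 2.7.** *Assume in addition that $\mathbb E|X_0|<\infty$. Then the linear map from real matrices to $L^2(w)$ given by*
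$$(\mathcal DE)(\xi)=-i\,\mathbb E\big[\langle\xi,ESX\rangle e^{i\langle\xi,Z\rangle}\big]$$
*is injective. If $l(T)(\chi_T(\Phi)-\chi)\overset{\rm law}{\longrightarrow}Y$ in $L^2(w)$ for a rate function $l$, then*
$$l(T)(\hat\Phi_T-\Phi)\overset{\rm law}{\longrightarrow}-(\mathcal D^*\mathcal D)^{-1}\mathcal D^*Y.$$

**Remark 2.8.** If $X$ has summable strong mixing coefficients, the hypothesis holds with $l(T)=\sqrt T$ and a Gaussian $Y$, even when the variance of $X$ is infinite. Indeed, bounded stationary Hilbert space valued sequences with summable mixing coefficients satisfy the central limit theorem [8], which handles any finite number of the $w_m$. The rest are negligible, since $T\,\mathbb E|\chi_T(\Phi)(\xi)-\chi(\xi)|^2\le Cm^2$ for $\xi$ supported in $[-m,m]$.

### 2.2 Continuous time

The noise associated with a path $x$ and a matrix $K$ is now
$$(\mathcal N_Kx)_t=x_t-x_0+K\int_0^tx_s\,ds,$$
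so that (2) reads $\mathcal N_HX=G$. Here there are no exceptional frequencies.

**Theorem 2.9.** *Let $X$ be stationary, $H>0$ and $K\ge0$. Then $\mathcal N_HX\overset{\rm law}{=}\mathcal N_KX$ if and only if $(H-K)X_0=0$ almost surely.*

Accordingly, in continuous time we call $X$ *non-degenerate* if $X_0$ is not concentrated on a proper linear subspace. For such $X$, the laws of $X$ and $G$ always determine $H$.

**Remark 2.10.** Symmetry cannot be dropped. Let $X_t=X_0$ be standard Gaussian in $\mathbb R^2$, and let $H$ and $K$ be distinct rotations by small angles. Then the noises $tHX_0$ and $tKX_0$ have the same law.

We define $\hat H_T$ as in Definition 2.5, with the following changes. The shift in $\mu_T$ is uniform on $[0,T]$, the noise $G$ replaces $Z$, the measure $w_m$ is standard Gaussian on families indexed by $2^{-m}\mathbb Z\cap[-m,m]$, and the minimum is over $\{K\ge0,\ \|K\|\le T\}$.

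**Theorem 2.11.** *Let $X$ be an ergodic, non-degenerate stationary solution of (2) with $H>0$. Then $\hat H_T\to H$ almost surely. If $\mathbb E|X_0|<\infty$, then Theorem 2.7 holds for $\hat H_T$, with $\mathcal D$ defined on symmetric matrices by*
$$(\mathcal DE)(\xi)=i\,\mathbb E\Big[\Big\langle\xi,E\int_0^\cdot X_s\,ds\Big\rangle e^{i\langle\xi,G\rangle}\Big].$$

## 3 Proofs

Constants $C$ may change from line to line. Both identification theorems start from an iterated relatively independent joining.

**Lemma 3.1.** *Let $(\alpha,\beta)$ be $(A(S),B(S))$ or $(\mathcal N_H,\mathcal N_K)$. Let $X$ be stationary with $\alpha X\overset{\rm law}{=}\beta X$. Then there are copies $W_k=(W_k(t))_t$ of $X$, $k\in\mathbb Z$, such that $\alpha W_{k+1}=\beta W_k$ and the field $W(t,k)=W_k(t)$ is stationary in both variables.*

*Proof.* The path spaces are Polish. Let $Q(y,\cdot)$ be a regular conditional law of $X$ given $\alpha X=y$. By hypothesis, the kernel $x\mapsto Q(\beta x,\cdot)$ preserves the law of $X$. The corresponding two-sided stationary Markov chain $(W_k)$ satisfies $\alpha W_{k+1}=\beta W_k$.

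Both $\alpha$ and $\beta$ commute with time shifts, where in continuous time a noise path $y$ is shifted to $y_{\cdot+s}-y_s$. By uniqueness of conditional laws, $Q$ commutes with each fixed shift for almost every $y$. Hence the law of the chain is invariant under time shifts. ∎

### 3.1 Discrete time

**Lemma 3.2.** *Assume (3), and write $p(z,u)=\det(uA(z)-B(z))=(u-1)^ap_0(z,u)$, where $u-1$ does not divide $p_0$. Then $p_0$ has at most $2\nu n^2$ zeros on $\mathbb T^2$.*

*Proof.* For a polynomial $g$ of degrees $e$ in $z$ and $d$ in $u$, put $g^*(z,u)=z^eu^d\,\overline{g(1/\bar z,1/\bar u)}$. This operation is multiplicative and preserves zeros on $\mathbb T^2$. Since $p(0,u)=(u-1)^n$, we have $p_0(0,0)\neq0$, and so $p_0^{**}=p_0$.

Suppose that $g$ is a common irreducible factor of $p_0$ and $p_0^*$. Then both $g$ and $g^*$ divide $p$. The polynomial $g(z,0)$ divides $\det B$, so it has no zeros in the open unit disc. The leading coefficient of $g^*$ in $u$ is therefore $z^e\,\overline{g(1/\bar z,0)}$, which has degree exactly $e$ and all its zeros in the closed disc. It divides the leading coefficient $\det A$ of $p$, whence $e=0$. Thus $g$ depends only on $u$ and divides $(u-1)^n$, a contradiction.

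So $p_0$ and $p_0^*$ are coprime. Their bidegrees are at most $(\nu n,n)$, and Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ gives the bound. ∎

We need two classical facts about polynomials.

**Lemma 3.3.** *Let $P\not\equiv0$ be a complex polynomial of degree at most $m$, and let $0<\varepsilon<1$.*

1. *If some coefficient of $P$ has modulus at least $\gamma$, then $|P|\ge\gamma(\varepsilon/40)^m$ on $[0,1]$ outside at most $m$ intervals of total length at most $\varepsilon$.*
2. *We have $|P'|<\varepsilon|P|$ on $\mathbb R$ outside at most $m$ intervals of total length at most $Cm/\varepsilon$.*

*Proof.* Write $P(x)=a\prod(x-\zeta)$, so that $\gamma\le|a|\prod(1+|\zeta|)$. If $|\zeta|>2$, then $|x-\zeta|\ge(1+|\zeta|)/3$ on $[0,1]$. By Cartan's lemma [6, Lecture 11], the product over the remaining $m'$ zeros has modulus at least $(\varepsilon/4e)^{m'}$ outside at most $m'$ discs of total diameter at most $\varepsilon$. This proves part 1.

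The length bound in part 2 goes back to [7]. It holds because $\int|\operatorname{Im}(P'/P)|\le\pi m$, while $\operatorname{Re}(P'/P)$ is the Hilbert transform of a positive measure of mass at most $\pi m$, to which Kolmogorov's weak type inequality applies. The number of intervals is at most $m$ because $|P'|^2-\varepsilon^2|P|^2$ has degree at most $2m$ and is negative at infinity. ∎

On fields over $\mathbb Z^2$, let $S$ act in the first variable and put $(UW)(t,k)=W(t,k+1)$.

**Proposition 3.4.** *Let the polynomial $p$ have finitely many zeros on $\mathbb T^2$, and let $W$ be a scalar stationary field with $p(S,U)W=0$. Then almost surely $W$ is a linear combination of the functions $z^{-t}u^k$, where $(z,u)$ ranges over these zeros.*

*Proof.* Let $z_1,\dots,z_r$ be the distinct first coordinates of the zeros, and put $q(z)=\prod_j(1-z/z_j)$. It suffices to prove $q(S)W=0$. Together with the same statement in the second variable, this makes $W$ a finite combination of characters, and the equation removes those at which $p\ne0$.

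Normalize $|p|\le1$ on $\mathbb T^2$, and let $x$ be the Laurent polynomial equal to $|p|^2$ there. Then $x(S,U)W=0$. Fix a small $\varepsilon>0$, an integer $\kappa\ge\varepsilon^{-2}$, and $\eta=e^{-1}2^{-\kappa-r}$. Let $J$ be a large integer, $N=\kappa J$ and $m=\lfloor\delta J\rfloor$, where $\delta\in(0,1)$ is chosen below. The constants $C_1,C_2,C_3$ depend only on $p$ and $\varepsilon$, and $C$ depends only on $q$.

*Step 1: a filter.* On $\mathbb T^2\cap\{|q|\ge\eta\}$ we have $x\ge x_0$ for some $x_0\in(0,1]$. Choose an integer $L\ge2$ with $2^r(1-x_0/2)^L\le\eta$, and set
$$g=\sum_{i=0}^{2m}\binom{LJ}{i}x^i(1-x)^{LJ-i}.$$
Then $1-g$ is divisible by $x^{2m+1}$, and on the torus
$$0\le g\le\min\{1,\,4^m(1-x/2)^{LJ}\}.$$
Hence $|q^Jg|\le4^m\eta^J$ on $\mathbb T^2$. The exponents occurring in $q^Jg$ lie in $[-C_1J,C_1J]^2$. By Parseval's identity, the moduli of its coefficients sum to at most $(2C_1J+1)4^m\eta^J$.

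*Step 2: removing the large values, as in [1].* Let $\mathcal Q=[-C_2J,C_2J]^2\cap\mathbb Z^2$ with $C_2=C_1+\kappa$. Choose $M$, independently of $J$, with
$$\mathbb P(|W(0,0)|>M)\le\varepsilon\delta^2/(3C_2)^2.$$
With probability at least $1-\varepsilon$, fewer than $(m+1)^2$ sites of $\mathcal Q$ have $|W|>M$. We work on this event. There is a non-zero polynomial $P(t,k)$, of degree at most $m$ in each variable, that vanishes at these sites. Normalize it so that its largest coefficient in the variables $(t/N,k/N)$ has modulus one. Then $F=PW$ satisfies $|F|\le M(m+1)^2C_2^{2m}$ on $\mathcal Q$.

Applying $x(S,U)$ to a polynomial times a solution gives a sum of such products with polynomials of lower total degree. Hence $x(S,U)^{2m+1}F=0$, and so $F=g(S,U)F$. By Step 1,
$$|q(S)^JF|\le MJC_3^{m+1}\eta^J\quad\text{on }\{1,\dots,N\}^2.$$

*Step 3: rational approximation.* Fix a row $k\in\{1,\dots,N\}$. The coefficients of the power series $q^{-J}$ are dominated by those of $(1-z)^{-rJ}$, the first $N$ of which sum to at most $2^{(\kappa+r)J}$. Apply this series to $q(S)^JF$, set equal to zero outside $1\le t\le N$, and subtract the result from $F$. What remains solves the homogeneous recurrence. Thus there are polynomials $P_{j,k}$ of degree less than $J$ with
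$$\Big|F(t,k)-\sum_jz_j^{-t}P_{j,k}(t)\Big|\le MJC_3^{m+1}e^{-J},\qquad1\le t\le N.$$

Lemma 3.3(1), applied first in $k$ and then in $t$, gives $|P|\ge(\varepsilon/40)^{2m}$ at all but $4\varepsilon N^2$ sites of $\{1,\dots,N\}^2$. Choose $\delta$ so that $(C_3(40/\varepsilon)^2)^\delta\le e^{1/2}$. For large $J$, at all these sites,

$$\Big|W(t,k)-\sum_jz_j^{-t}R_{j,k}(t)\Big|\le\varepsilon,\qquad R_{j,k}=\frac{P_{j,k}}{P(\cdot,k)}. \tag{4}$$

*Step 4: conclusion.* Apply Lemma 3.3(2) to $P(\cdot,k)$ and to the non-zero $P_{j,k}$, noting that $J/\varepsilon\le\varepsilon N$. For all but $C\varepsilon N^2$ sites $(t,k)$ and for all $0\le i\le r$, inequality (4) holds at $(t-i,k)$ and
$$|R_{j,k}(t-i)-R_{j,k}(t)|\le C\varepsilon|R_{j,k}(t)|.$$
With $b_j=z_j^{-t}R_{j,k}(t)$, this gives
$$\Big|W(t-i,k)-\sum_jb_jz_j^i\Big|\le C\varepsilon\Big(1+\sum_j|b_j|\Big),\qquad 0\le i\le r.$$
For small $\varepsilon$, inverting the Vandermonde matrix yields $\sum_j|b_j|\le C(1+\max_i|W(t-i,k)|)$. Since $q(z_j)=0$, we obtain
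$$|q(S)W(t,k)|\le C\varepsilon\Big(1+\max_{0\le i\le r}|W(t-i,k)|\Big).$$
By stationarity, this inequality holds at the origin with probability at least $1-C\varepsilon$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 2.2.* Part 1 follows from Lemma 3.2.

For part 2, take $W$ from Lemma 3.1, so that $(UA(S)-B(S))W=0$. Multiplying by the adjugate matrix gives $(U-1)^ap_0(S,U)W=0$ componentwise. Thus $p_0(S,U)W$ is a polynomial in $k$, and by stationarity it is constant in $k$. Hence $D=(U-1)W$ satisfies $p_0(S,U)D=0$. By Lemma 3.2 and Proposition 3.4,
$$D(t,k)=\sum c_{z,u}z^{-t}u^k,$$
where the sum is over the zeros of $p_0$ on $\mathbb T^2$.

The average of $D(t,k)$ over $0\le k<N$ equals $(W(t,N)-W(t,0))/N$, which tends to zero in probability. So the terms with $u=1$ vanish, and the others have $z\in\Lambda(A,B)$. Part 2 now follows from
$$(B(S)-A(S))W_0=A(S)D(\cdot,0).$$

For part 3, choose $u\in\mathbb T\setminus\{1\}$ and $v\neq0$ with $B(z)v=uA(z)v$. Put $X_t=\operatorname{Re}(\zeta z^{-t}v)$, where $\zeta$ is a standard complex Gaussian variable. Then $B(S)X$ is obtained from $A(S)X$ by replacing $\zeta$ with $u\zeta$, so the laws agree. Their difference is $\operatorname{Re}((u-1)\zeta z^{-t}A(z)v)$, which is non-zero. ∎

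*Proof of Theorem 2.6.* By the ergodic theorem, almost surely $\mu_T$ converges weakly to the law of $X$. Fix such an outcome. Then $\chi_T(\Phi)\to\chi$ in $L^2(w)$, and hence $\chi_T(\hat\Phi_T)\to\chi$. Every subsequence has a further one along which this convergence holds $w$-almost everywhere. Along it, the finite dimensional laws of $\mathcal N_{\hat\Phi_T}x$ under $\mu_T$ converge to those of $Z$.

Suppose that, along a further subsequence, $\|\hat\Phi_T\|\to\infty$ and $\hat\Phi_T/\|\hat\Phi_T\|\to E$. Then $\mathcal N_{\hat\Phi_T}x/\|\hat\Phi_T\|$ converges in law both to zero and to $-ESX$. This contradicts non-degeneracy. So we may assume $\hat\Phi_T\to\Psi$ with $\rho(\Psi)\le1$. Joint continuity of $(\Psi,x)\mapsto\mathcal N_\Psi x$ gives $\mathcal N_\Psi X\overset{\rm law}{=}Z$, and Corollary 2.3 gives $\Psi=\Phi$. ∎

*Proof of Theorem 2.7.* Since $\mathbb E|X_0|<\infty$, filters with summable coefficients act on $X$, continuously in $L^1(\mathbb P)$. We identify filters with their symbols.

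Suppose that $\mathcal DE=0$. Put $A(z)=I-\Phi z$ and $\mathcal V(z)=zA(z)^{-1}E$. Write $\langle\xi,Z\rangle=\langle\zeta,X\rangle$. Such $\zeta$ are dense in $\ell^1$, and $\langle\xi,ESX\rangle=\langle\zeta,\mathcal VX\rangle$. By continuity,

$$\mathbb E\big[\langle\zeta,\mathcal VX\rangle e^{i\langle\zeta,X\rangle}\big]=0 \tag{5}$$

for all real $\zeta\in\ell^1$. Replacing $\zeta$ by its image under the transpose of $e^{s\mathcal V}$ shows that $\mathbb E\exp(i\langle\zeta,e^{s\mathcal V}X\rangle)$ has zero derivative in $s$. Consequently, for every summable matrix filter $\psi$,

$$\mathbb E|(\psi e^{s\mathcal V}X)_0|=\mathbb E|(\psi X)_0|,\qquad s\in\mathbb R. \tag{6}$$

Let $v_j(z)$ be the eigenvalues of $\mathcal V(z)$. For small $\epsilon>0$ the pair $A\mp\epsilon zE$ satisfies (3), and
$$\det\big(u(A-\epsilon zE)-(A+\epsilon zE)\big)=\det A\,\prod_j\big(u-1-\epsilon(u+1)v_j\big).$$
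By Lemma 3.2 there is a finite set $\Lambda'\subset\mathbb T$ outside which $\mathcal V$ has no non-zero imaginary eigenvalue and the eigenvalue zero has constant algebraic multiplicity. The spectral projections $\Pi_+,\Pi_-,\Pi_0$ for the open right half-plane, the open left half-plane and zero are therefore smooth outside $\Lambda'$.

Let $\varphi$ be a smooth scalar function with compact support outside $\Lambda'$. As $s\to\mp\infty$, the symbol $\varphi\mathcal V\Pi_\pm e^{s\mathcal V}$ tends to zero in $C^1$, so its coefficients tend to zero in $\ell^1$. By (6), $\varphi\mathcal V\Pi_\pm X=0$. Moreover, $(\varphi\Pi_0e^{s\mathcal V}X)_0$ is a polynomial in $s$ that is bounded in $L^1(\mathbb P)$, so its linear coefficient vanishes. Adding the three parts gives

$$\varphi\mathcal VX=0. \tag{7}$$

The polynomial $q(z)=\prod_{z'\in\Lambda'}(1-z/z')$ is a limit of such $\varphi$ in the Sobolev space $H^1(\mathbb T)$, whose norm controls the $\ell^1$ norm of the coefficients. Hence $q(S)EX=0$, and non-degeneracy gives $E=0$. Thus $\mathcal D$ is injective.

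Let $\mathcal D_T(\Psi)$ be the derivative of $\chi_T$ at $\Psi$. By the ergodic theorem, almost surely $\int|x_t|\,d\mu_T\to\mathbb E|X_0|$ for each $t$, and these integrals are bounded by a random constant times $1+|t|$. Weak convergence, uniform integrability and dominated convergence in $\xi$ then show that $\mathcal D_T(\Psi_T)\to\mathcal D$ whenever $\Psi_T\to\Phi$.

For large $T$, the minimizer is an interior point, so
$$\mathcal D_T(\hat\Phi_T)^*\big(\chi_T(\Phi)-\chi+\bar{\mathcal D}_T(\hat\Phi_T-\Phi)\big)=0.$$
Here $\bar{\mathcal D}_T$ is the average of $\mathcal D_T$ over the segment from $\Phi$ to $\hat\Phi_T$. The operator $\mathcal D_T(\hat\Phi_T)^*\bar{\mathcal D}_T$ converges to the invertible operator $\mathcal D^*\mathcal D$, and Slutsky's lemma completes the proof. ∎

### 3.2 Continuous time

Put $E=K-H$ and $b=\max\{1,\|E\|\}$, and choose $c\in(0,1]$ with $H\ge4cI$. For continuous $f:[0,\infty)\to\mathbb C^n$, define
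$$Vf(t)=\int_0^te^{-(t-s)H}Ef(s)\,ds,\qquad R=I+V,$$
$$\|f\|_{[\tau]}=\sup_{0\le t\le\tau}|f(t)|,\qquad \|f\|_*=\sup_{t\ge0}e^{ct}|f(t)|.$$
Iterating the integral gives

$$\|V^jf\|_{[\tau]}\le\frac{(b\tau)^j}{j!}\|f\|_{[\tau]}. \tag{8}$$

In this subsection, $C$ depends only on $H$ and $K$.

**Lemma 3.5.**

1. *If $u\in\mathbb T\setminus\{1\}$ and $\|g\|_*<\infty$, then $(u-R)f=g$ has a solution with $\|f\|_*\le C|u-1|^{-2}\|g\|_*$.*
2. *If $g=\sum_{j=0}^{h-1}R^j(e^{-\,\cdot\,H}a_j)$ with $a_j\in\mathbb R^n$, then $\|g\|_*\le(Ch)^{nh}\|g\|_{[1]}$.*

*Proof.* For part 1, let $y$ solve
$$y'=\Big(-H+\frac{E}{u-1}\Big)y+\frac{Eg}{u-1},\qquad y(0)=0.$$
Since $\operatorname{Re}(u-1)^{-1}=-1/2$, the Hermitian part of the matrix in parentheses is $-(H+K)/2\le-2cI$. Hence $\|y\|_*\le bc^{-1}|u-1|^{-1}\|g\|_*$. The function $f=(g+y)/(u-1)$ satisfies $Vf=y$ and is the required solution.

For part 2, we have $(\partial+H)Vf=Ef$. Multiplying by the adjugate and using induction shows that $\det(\partial+H)^h$ annihilates each component $\psi$ of $g$. Thus $\prod_{i=1}^N(\partial+\lambda_i)\psi=0$, where $N=nh$ and $\lambda_i\ge4c$. For $0\le t_0<1/N$, it follows that
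$$\sum_{l\ge0}\psi(t_0+l/N)z^l=\frac{Q(z)}{\prod_{i=1}^N(1-e^{-\lambda_i/N}z)},\qquad\deg Q<N.$$
The coefficients of $Q$ involve only values of $\psi$ in $[0,1]$ and are bounded by $2^N\|g\|_{[1]}$. On $|z|\le e^{c/N}$, each factor of the denominator has modulus at least $1/(CN)$. Cauchy's estimate gives $|\psi(t_0+l/N)|\le(CN)^Ne^{-cl/N}\|g\|_{[1]}$. ∎

A *piece of cost* $d\in\mathbb N$ is a function on $\mathbb R$ that equals a real polynomial of degree less than $d$ on a bounded interval $[a,a')$ and vanishes elsewhere. The next lemma is a variable degree form of the Budan–Fourier count for splines; compare [4].

**Lemma 3.6.** *If $y$ is a sum of pieces of total cost $D<\infty$, then the total variation of $\arctan y$ is at most $7\pi D$.*

*Proof.* Call the endpoints of the intervals knots. There are at most $2D$ of them. Let $v(x)$ be the number of sign changes in $(y'(x+),y''(x+),\dots)$, ignoring zeros. It vanishes far to the left.

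Between consecutive knots, either $y$ is constant and $v=0$, or the Budan–Fourier theorem shows that $v$ decreases by at least the number of zeros of $y'$. Starting or ending a piece of cost $d$ changes at most the first $d$ entries of the sequence, so it increases $v$ by at most $d$. Hence $y'$ has at most $2D$ zeros in the intervals where $y$ is not constant. Thus $y$ is monotone on each of at most $4D+1$ intervals and has at most $2D$ jumps. Each of these contributes at most $\pi$. ∎

Lemma 3.5(2) will give slightly less than a logarithmic moment. The following lemma compensates for the loss by a choice of scales.

**Lemma 3.7.** *Let $\Theta\ge0$ be a random variable with $\mathbb E[\Theta/\log(e+\Theta)]<\infty$, and put*
$$\sigma(\tau)=\mathbb E\Big[\frac{\Theta}{\log(e+\Theta/\tau)}\mathbf 1_{\{\Theta>c\tau/2\}}\Big].$$
*Then $\sigma(\tau)\to0$ along some sequence of integers $\tau\to\infty$.*

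*Proof.* We estimate $\int_1^L\sigma(e^x)x^{-1}dx$. For fixed $\Theta$, only $x\le L'=\min\{L,\log(2\Theta/c)\}$ contributes, and we may assume $L'>1$. For $1\le x\le L'$, the quantity $y=\log(e+\Theta e^{-x})$ satisfies
$$x+y\ge\log(e+\Theta),\qquad y\ge(1+L'-x)/C.$$
Therefore
$$\int_1^{L'}\frac{dx}{xy}\le\frac1{\log(e+\Theta)}\int_1^{L'}\Big(\frac1x+\frac1y\Big)dx\le\frac{C\log L'}{\log(e+\Theta)}.$$
The ratio $\log L'/\log L$ is at most one and tends to zero as $L\to\infty$. By dominated convergence, $\int_1^L\sigma(e^x)x^{-1}dx=o(\log L)$. Hence $\liminf_{\tau\to\infty}\sigma(\tau)=0$. Finally, $\sigma(\lceil\tau\rceil)\le2\sigma(\tau)$ for $\tau\ge1$. ∎

We can now prove the Liouville type statement behind Theorem 2.9.

**Proposition 3.8.** *Let $(f_k)_{k\in\mathbb Z}$ be a stationary sequence of random continuous functions $[0,\infty)\to\mathbb R^n$. Put $g_k=f_k-Rf_{k-1}$ and $\Theta_k=\log^+\|g_k\|_*$. Assume that $\Theta_0$ is finite and $\mathbb E[\Theta_0/\log(e+\Theta_0)]<\infty$. Then, for each component $i$,*
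$$\liminf_{\tau\to\infty}\mathbb E\big|\arctan f_1^{(i)}(\tau)-\arctan f_0^{(i)}(\tau)\big|=0.$$

*Proof.* Fix an integer $m_0\ge2$ and a large integer $\tau$, and write $\ell f=f^{(i)}(\tau)$. We approximate $k\mapsto\ell f_k$ by pieces whose cost per site is small. For $m\ge m_0$, put
$$N_m=8^m\tau,\qquad\beta_m=4^m\tau,\qquad d_m=\lceil\Gamma\beta_m/m\rceil,$$
where $\Gamma\ge6$ is such that $e^2b\,m^22^{-m}\Gamma^{-2}\le e^{-m/2}$ for all $m\geq 1$. If $\|g\|_{[\tau]}\le e^{\beta_m}$ and $0\le k\le N_m$, then (8) gives

$$\Big|\ell R^kg-\sum_{j<d_m}\binom kj\ell V^jg\Big|\le e^{\beta_m}\sum_{j\ge d_m}\Big(\frac{e^2bN_m\tau}{j^2}\Big)^j\le2e^{-2\beta_m}\le\frac{e^{-\beta_m}}{N_m}. \tag{9}$$

The approximating sum is a polynomial in $k$ of degree less than $d_m$.

Let $m_1>m_0$ and $N=N_{m_1}$, and work on the event $\|f_0\|_{[\tau]}\le e^{\beta_{m_1}}$. For $0\le k<N$,

$$\ell f_k=\ell R^kf_0+\sum_{j=1}^k\ell R^{k-j}g_j. \tag{10}$$

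By (9), the first term is within $e^{-\beta_{m_1}}$ of one piece, of cost $d_{m_1}\le C2^{-m_0}N$.

Call the intervals $[aN_m,(a+1)N_m)$, $a\in\mathbb Z$, the $m$-blocks. Let $m(j)$ be the least $m\ge m_0$ with $\Theta_j\le\beta_m$. Let $m(j,k)$ be the least $m\ge m(j)$ such that $j$ and $k$ lie in the same $m$-block. We divide the remaining terms of (10) into three classes.

*(a) Terms with $m(j,k)>m(j)$.* Fix $m$ with $m_0<m\le m_1$, and consider the terms of this class with $m(j,k)=m$. As $k$ runs through an $(m-1)$-block, the set of such $j$ does not change. It consists of the $j\geq 1$ with $m(j)<m$ in the earlier $(m-1)$-blocks of the same $m$-block. There are at most $N_m$ of them. By (9), their sum is within $e^{-\beta_m}$ of a single piece of cost $d_m$. The total cost of this class is at most
$$N\sum_{m>m_0}\frac{d_m}{N_{m-1}}\le C2^{-m_0}N.$$

*(b) Terms with $m(j,k)=m(j)$ and $\Theta_j>c\tau/2$.* For each such $j$ we use one piece of cost $d_{m(j)}$, running from $j$ to the end of its $m(j)$-block. At most $N_m$ indices with $m(j)=m$ affect a given $k$, so by (9) the total error is at most $\sum_{m\ge m_0}e^{-\beta_m}$.

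We have $\beta_{m(j)}\le C_{m_0}\Theta_j$. This follows from minimality if $m(j)>m_0$, and from $\Theta_j>c\tau/2$ otherwise. Also $\log(e+\Theta_j/\tau)\le2m(j)$. Hence
$$d_{m(j)}\le C_{m_0}\frac{\Theta_j}{\log(e+\Theta_j/\tau)}.$$
The expected total cost is at most $C_{m_0}\sigma(\tau)N$, where $\sigma$ is as in Lemma 3.7 with $\Theta=\Theta_0$.

*(c) Terms with $m(j,k)=m(j)$ and $\Theta_j\le c\tau/2$.* Here $m(j)=m_0$. Fix an $m_0$-block $[a,a+L)$, where $L=N_{m_0}$. Put $g'_j=g_j$ if $j\ge1$ and $\Theta_j\le c\tau/2$, and $g_j'=0$ otherwise. On this block the terms sum to $\ell s_k$, where
$$s_a=g_a',\qquad s_k=Rs_{k-1}+g_k'.$$
Expand $g'_k=\sum_{u^L=-1}u^k\hat g_u$ on the block. Then $\|\hat g_u\|_*\le e^{c\tau/2}$ and $|u-1|\ge2/L$. Solve $(u-R)\hat s_u=u\hat g_u$ by Lemma 3.5(1), and put $\tilde s_k=\operatorname{Re}\sum_uu^k\hat s_u$. This sequence satisfies the same recursion as $s_k$, and $\|\tilde s_k\|_*\le CL^3e^{c\tau/2}$. Therefore
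$$s_k=\tilde s_k+R^{k-a}(s_a-\tilde s_a),\qquad|\ell\tilde s_k|\le CL^3e^{-c\tau/2}.$$
For large $\tau$, we have $\|s_a-\tilde s_a\|_{[\tau]}\le e^{\beta_{m_0}}$. By (9), one piece of cost $d_{m_0}$ per block suffices. The total cost is at most $C2^{-m_0}N$.

Altogether, the sum of the pieces approximates $\ell f_k$ for $0\le k<N$ with error at most
$$\epsilon(\tau)=C\sum_{m\ge m_0}e^{-\beta_m}+C(8^{m_0}\tau)^3e^{-c\tau/2}.$$
By Lemma 3.6, the sum of $|\arctan\ell f_{k}-\arctan\ell f_{k-1}|$ over $1\le k<N$ is at most $2N\epsilon(\tau)$ plus $7\pi$ times the total cost. Outside the event on which we worked, this sum is at most $\pi N$, and the probability of that event tends to one as $m_1\to\infty$.

Take expectations, divide by $N$ and let $m_1\to\infty$. Stationarity gives
$$\mathbb E|\arctan\ell f_1-\arctan\ell f_0|\le2\epsilon(\tau)+C2^{-m_0}+C_{m_0}\sigma(\tau).$$
Let $\tau\to\infty$ along the sequence from Lemma 3.7, and then let $m_0\to\infty$. ∎

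*Proof of Theorem 2.9.* If $EX_0=0$ almost surely, the two noises coincide. Conversely, suppose that their laws agree, and take $(W_k)$ from Lemma 3.1. The difference $D_k=W_{k+1}-W_k$ is continuously differentiable, with

$$D_k'=-HD_k+EW_k. \tag{11}$$

Hence, on $[0,\infty)$,

$$W_{k+1}=RW_k+e^{-\,\cdot\,H}D_k(0). \tag{12}$$

Fix $M\ge1$, and call $k$ *good* if $\|W_k\|_{[1]}\le M$. By Poincaré recurrence, almost surely either no index is good or the good indices are unbounded in both directions. In the first case, put $f_k=0$. In the second, put $f_k=R^{k-k'}W_{k'}$, where $k'$ is the largest good index not exceeding $k$. The sequence $(f_k)$ is stationary, and $f_k=W_k$ for good $k$.

For good $k$, let $h_k$ be the distance to the previous good index. Otherwise, put $h_k=0$. Kac's lemma gives $\mathbb Eh_0\le1$. If $k$ is not good, then $g_k=f_k-Rf_{k-1}=0$. If $k$ is good, then
$$g_k=W_k-R^{h_k}W_{k-h_k},\qquad\|g_k\|_{[1]}\le2M(1+b)^{h_k}.$$
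By (12), this function has the form in Lemma 3.5(2) with $h=h_k$. Thus $\Theta_k\le C_Mh_k\log(e+h_k)$ for some $C_M\ge1$. Since $x/\log(e+x)$ is increasing,
$$\mathbb E\frac{\Theta_0}{\log(e+\Theta_0)}\le C_M\mathbb Eh_0<\infty.$$

By stationarity in time, $\mathbb E|\arctan W_1^{(i)}(\tau)-\arctan W_0^{(i)}(\tau)|$ does not depend on $\tau$. Proposition 3.8 bounds it by $2\pi\,\mathbb P(\|W_0\|_{[1]}>M)$. Letting $M\to\infty$ shows that it is zero. By continuity of paths, $D_0\equiv0$ almost surely, and (11) gives $EW_0\equiv0$. ∎

*Proof of Theorem 2.11.* Consistency follows as in Theorem 2.6, with Theorem 2.9 in place of Corollary 2.3. The dyadic times determine the law of a continuous process. An unbounded subsequence of estimators would give $E\int_0^tX_s\,ds=0$ for all $t$ and some $E\ne0$, contradicting non-degeneracy.

The last two paragraphs of the proof of Theorem 2.7 also carry over, so it remains to prove that $\mathcal D$ is injective. Let $E$ now be any symmetric matrix with $\mathcal DE=0$. For $\psi\in C_c^1(\mathbb R;\mathbb R^n)$, put $\zeta=H\psi-\psi'$. Then
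$$\int\psi^\top dG=\int\zeta^\top X\,dt,\qquad\int\psi^\top EX\,dt=\int\zeta^\top\mathcal VX\,dt,$$
where $\mathcal V$ is the integrable filter with symbol $(i\omega+H)^{-1}E$. Such $\zeta$ are dense in $L^1(\mathbb R;\mathbb R^n)$. Approximation by dyadic Riemann–Stieltjes sums therefore gives (5), with the integral pairing, and hence (6) for integrable filters.

If $Ev=i\lambda(i\omega+H)v$ with $\lambda$ real and $v\neq0$, then multiplying by $v^*$ and taking imaginary parts gives $\lambda=0$. If $\mathcal V(\omega)^2v=0$, then $(Ev)^*(i\omega+H)^{-1}Ev=0$. The Hermitian part of $(i\omega+H)^{-1}$ is positive definite, so $Ev=0$. Thus, for every $\omega$, the symbol has no non-zero imaginary eigenvalue, and zero has algebraic multiplicity $\dim\ker E$.

The argument leading to (7) now gives $\varphi\mathcal VX=0$ for every symbol $\varphi\in C_c^\infty(\mathbb R)$. Taking an approximate identity yields $\mathcal VX=0$. Hence $EX=0$, and non-degeneracy gives $E=0$. ∎
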